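# On Variance Reduction without Smoothness or a Known Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction lets the number $n$ of data points enter the cost of finite-sum optimization additively. Its theory assumes that the losses are smooth in a geometry supplied by the user. We remove both requirements, at the price of a dependence on the dimension that we show to be unavoidable. Our method, soft-cut variance reduction (SCVR), minimizes an average of $n$ convex functions on a convex body in $\mathbb R^d$ using only values and subgradients. With no tuning parameters, it reaches accuracy $\epsilon$ in $\tilde O(1+d/s_\epsilon)$ passes over the data. Here $s_\epsilon$ is the least number of components that can carry a fixed fraction of the curvature of the sum. Its cost is therefore $\tilde O(n+d\kappa)$, where $\kappa$ is the condition number in the best norm or Bregman geometry. For nonsmooth $G$-Lipschitz losses in a known geometry of radius $R$, the cost is $\tilde O(n+\sqrt d\,GR/\epsilon)$, compared with $(GR/\epsilon)^2$ for stochastic mirror descent. Lower bounds for all randomized algorithms show that these results determine, up to logarithmic factors, what polylogarithmically many passes can achieve.

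**Key words.** adaptivity, finite-sum optimization, variance reduction, nonsmooth optimization, oracle complexity

**AMS subject classifications.** 90C15, 90C25, 90C60

## 1. Introduction

Many problems in statistical machine learning have the form

$$
\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal X\subset\mathbb R^d, \tag{1.1}
$$

with convex losses $f_i$ and large $n$. Variance-reduced methods such as SVRG [8] can solve (1.1) accurately in a few passes over the data. Their guarantees require smooth losses and a user-supplied norm or mirror map in which the problem is well conditioned. Hinge and quantile losses violate the first requirement. The second can be hard to meet even for least squares, where the right norm depends on the data.

Lei and Jordan [10] argued that an algorithm should match the performance of a correctly tuned method without being told how to tune. Their SCSG method adapts to the strong convexity modulus and to the target accuracy. Later work sharpened the rates [9, 19] and removed the need to know the smoothness constant [11]. The geometry remains an input in all of these methods. For instance, the non-Euclidean version of SCSG requires a mirror map and a convex envelope that bounds the curvature of every loss. The conjugate of that envelope must satisfy a generalized Nemirovsky inequality.

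Relative smoothness [1, 12] allows a wider choice of geometry. Variance reduction has been analyzed in this framework under additional regularity conditions on the mirror map [6, 21, 24]. The mirror map must still be given to the algorithm.

Less is known without smoothness. Suppose the losses are $G$-Lipschitz on a domain of radius $R$. Stochastic mirror descent uses $O((GR/\epsilon)^2)$ subgradients, and the center-of-gravity method uses $O(nd\log(GR/\epsilon))$ [15]. The first gives accuracy $\tilde O(GR/\sqrt n)$ in polylogarithmically many passes. The guarantee for the second requires at least $d$ passes. Woodworth and Srebro [23] obtained $\tilde O(n+\sqrt n\,GR/\epsilon)$ in Euclidean space and proved it optimal in high dimension, but their method needs a proximal oracle for each loss. We know of no published result in which variance reduction gives a comparable gain for general nonsmooth losses from subgradients alone.

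This article develops such a method, soft-cut variance reduction (SCVR), and proves three results.

1. **Unknown geometry.** With no problem parameters as input, SCVR needs $\tilde O(1+d/s_\epsilon)$ passes (Theorem 4.3). Thus polylogarithmically many passes suffice whenever deleting any $d$ components changes the curvature of the sum only slightly. One consequence is the cost $\tilde O(n+d\kappa)$ under relative smoothness and relative strong convexity with respect to an arbitrary unknown function.
2. **Known geometry.** For Lipschitz losses in any mirror descent setup, SCVR needs $\tilde O(n+\sqrt d\,GR/\epsilon)$ subgradients (Theorem 5.2). For $d\le n$, it attains accuracy $O(GR\sqrt d\,\log n/n)$ in $O(\log\log n)$ passes.
3. **Lower bounds.** Among methods that make polylogarithmically many passes, the threshold $s_\epsilon\approx d$ and the accuracy $GR\sqrt d/n$ are optimal up to polylogarithmic factors, for $\operatorname{polylog}(n)\le d\le n$ (Corollary 6.2).

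Several ingredients have precedents. The inner loop is a form of continuous exponential weights [7]. Its surrogate loss is in the spirit of MetaGrad [22], and centroid queries with log-concave updates appear in contextual search [16]. The observation that a cutting-plane method needs an accurate gradient only in the direction of the optimum is used in [18, 13]. Our deletion condition is related to resilience [20] and to the small-ball method [14]. Clarkson's algorithm [5] is an early example of trading passes for a sample whose size depends on the dimension. The new step is to control the error of an over-relaxed SVRG estimator, in the direction of the optimum, by convexity alone, and to pair it with an inner loop for which this control suffices.

Section 2 fixes notation, and Section 3 describes the method. Sections 4 and 5 treat unknown and known geometry, respectively. Section 6 proves the lower bounds.

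## 2. Notation, Assumptions and Definitions

The set $\mathcal X\subset\mathbb R^d$ is known, compact and convex, with nonempty interior. A *query* $(i,x)$ with $x\in\mathcal X$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$, taken from a fixed measurable selection. Cost means the number of queries, and a *pass* is $n$ queries. We set $\nabla f=\frac1n\sum_i\nabla f_i$. For a multiset $I$ of indices, a subscript $I$ denotes the average over $I$. The notation $\tilde O$ hides logarithmic factors.

We make one standing assumption.

**A1.** Each $f_i$ is convex on $\mathcal X$, and

$$
M=\sup\{|\langle\nabla f_i(x),z-z'\rangle|:\ i\le n,\ x,z,z'\in\mathcal X\}<\infty .
$$

Fix a minimizer $x^*$. Define

$$
B_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\in[0,2M],\qquad B=\frac1n\sum_iB_i .
$$

We use two measures of error:

$$
\Delta(x)=f(x)-f(x^*),\qquad \mathcal E(x)=\langle\nabla f(x),x-x^*\rangle=\Delta(x)+B(x^*,x).
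$$

They satisfy $0\le\Delta\le\mathcal E\le M$. For $\epsilon>0$, put

$$
V_\epsilon(x,y)=B(x,y)+\Delta(x)+\Delta(y)+\epsilon .
$$

Throughout, $\eta=10^{-3}$. We have not optimized numerical constants.

**Definition 2.1.** The *redundancy* $s_\epsilon$ is the smallest cardinality of a set $S\subset\{1,\dots,n\}$ such that

$$
\frac1n\sum_{i\in S}B_i(x,y)>\eta\,V_\epsilon(x,y)\quad\text{for some }x,y\in\mathcal X. \tag{2.1}
$$

If there is no such set, then $s_\epsilon=n$. We write $\kappa_\epsilon=n/s_\epsilon\in[1,n]$.

This definition involves no norm and is invariant under affine changes of variables. Section 4.4 bounds $\kappa_\epsilon$ by the usual condition numbers.

We use three classical facts about log-concave distributions.

- **F1** (Prékopa [17]). Marginals of log-concave functions are log-concave. In particular, affine images of log-concave random vectors are log-concave.
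- **F2** (Borell [2]). There is an absolute constant $C_0\ge1$ such that every log-concave real random variable $r$ with $\mathbb E|r|>0$ satisfies $\mathbb E\exp\big(|r|/(C_0\mathbb E|r|)\big)\le2$.
- **F3** (Brascamp and Lieb [3]). A density on $\mathbb R$ of the form $e^{-t^2/(2v)}h(t)$, with $h$ log-concave, has variance at most $v$.

We set $c_0=1/(64C_0^2)$.

## 3. Soft-Cut Variance Reduction (SCVR)

Like SVRG, the method runs in epochs, each of which begins with a full subgradient at a snapshot $y$. Within an epoch it maintains a log-concave density on $\mathcal X$ and queries the mean of that density.

> **Algorithm 1: one epoch of SCVR**
>
> **Inputs:** snapshot $y$, stepsize $\gamma>0$, length $m$, batch size $b$, parameters $\rho,\beta\in(0,1]$, and a convex function $W:\mathcal X\to[0,d]$.
>
> Compute $\nabla f(y)$. Let $p_1\propto e^{-W}$ on $\mathcal X$, and let $\varphi(r)=r+\beta|r|$. For $k=1,\dots,m$:
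>
> 1. Set $x_k=\int z\,p_k(z)\,dz$.
> 2. Draw a multiset $I_k$ of $b$ independent uniform indices.
> 3. Set $\nu_k=(1+\rho)\big(\nabla f_{I_k}(x_k)-\nabla f_{I_k}(y)\big)+\nabla f(y)$.
> 4. Set $\sigma_k=\int|\langle\nu_k,z-x_k\rangle|\,p_k(z)\,dz$ and $\gamma_k=\min\{\gamma,\ c_0\beta/\sigma_k\}$.
> 5. Set $p_{k+1}(z)\propto p_k(z)\exp\big(-\gamma_k\varphi(\langle\nu_k,z-x_k\rangle)\big)$.
>
> **Output:** $x_1,\dots,x_m$ and the set $\mathcal U=\{k:\gamma_k=\gamma\}$ of undamped steps.

If $\sigma_k=0$, we take $\gamma_k=\gamma$. An epoch costs $n+2mb$ queries. The integrals involve only known functions and require no queries. Our bounds concern oracle complexity, and we make no claim that the arithmetic is as cheap as that of SVRG.

### 3.1. Two key ideas: over-relaxation and soft cuts

The usual analysis of SVRG shows that the norm of the gradient noise vanishes near the optimum. Without smoothness this fails, because nearby points can have very different subgradients. We study only the scalar

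$$
Z_k=\langle\nu_k,x_k-x^*\rangle .
$$

For a fixed step $k$, put

$$
A_i=B_i(x_k,y)+B_i(x^*,x_k),\qquad H_i=B_i(x^*,y),
$$

and let $A$ and $H$ be their averages over all $i$. Expanding the definitions gives

$$
\langle\nabla f_i(x_k)-\nabla f_i(y),x_k-x^*\rangle=A_i-H_i .
$$

Averaging over $i$ gives $\langle\nabla f(y),x_k-x^*\rangle=\mathcal E(x_k)-A+H$. Therefore

$$
Z_k=\mathcal E(x_k)+\big[(1+\rho)A_{I_k}-A\big]-\big[(1+\rho)H_{I_k}-H\big]. \tag{3.1}
$$

By convexity, every $A_i$ and $H_i$ is nonnegative, so their fluctuations can be compared with their means. The mean $H$ is at most $\mathcal E(y)$. The mean $A$ can be large even when both $x_k$ and $y$ are nearly optimal. The *over-relaxation* factor $1+\rho$ adds a positive drift $\rho A$ that pays for the fluctuations of $A_{I_k}$. In return it subtracts only $\rho H$.

We now need an inner loop that sees the noise mainly through $Z_k$. Step 5 provides one. The kink of $\varphi$ removes mass from the density, as a cutting plane removes volume. The cut is *soft*, so an erroneous step lowers the density at $x^*$ without excluding that point.

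**Lemma 3.1.** On every run of Algorithm 1,

$$
\sum_{k=1}^m\gamma_k\big(Z_k-\beta|Z_k|\big)+\frac{c_0\beta^2}{2}\big(m-|\mathcal U|\big)\le\Lambda,
\qquad \Lambda=d\big(2+\log(1+10\gamma Mm)\big). \tag{3.2}
$$

*Proof.* Since $\varphi$ is convex, each $p_k$ is log-concave. Let $z\sim p_k$ and $r=\gamma_k\langle\nu_k,z-x_k\rangle$. By F1, $r$ is log-concave. It has mean zero, and $t=\mathbb E|r|=\gamma_k\sigma_k\le c_0\beta$.

Suppose $t>0$. Then $2C_0t\le1$ and $r^2\le2(2C_0t)^2e^{|r|/(2C_0t)}$, so F2 gives $\mathbb E[r^2e^{|r|}]\le16C_0^2t^2$. Taylor's theorem gives $e^{-\varphi(r)}\le1-\varphi(r)+2r^2e^{|r|}$. Hence

$$
\mathbb Ee^{-\varphi(r)}\le1-\beta t+32C_0^2t^2\le e^{-\beta t/2}.
$$

This bound also holds when $t=0$. At a damped step, $t=c_0\beta$.

Let $\mathcal L(z)=\sum_k\gamma_k\varphi(\langle\nu_k,z-x_k\rangle)$. Multiplying the normalizing constants in step 5 yields

$$
\int p_1e^{-\mathcal L}\le\exp\Big(-\frac{c_0\beta^2}2\big(m-|\mathcal U|\big)\Big). \tag{3.3}
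$$

For a lower bound, let $\tau=(1+10\gamma Mm)^{-1}$ and integrate over $x^*+\tau(\mathcal X-x^*)$. This subset of $\mathcal X$ has volume $\tau^d\operatorname{vol}(\mathcal X)$. On it, $|\langle\nu_k,z-x^*\rangle|\le5M\tau$. Since $\varphi$ is $2$-Lipschitz, $\mathcal L(z)\le\mathcal L(x^*)+1$ there. Also $p_1\ge e^{-d}/\operatorname{vol}(\mathcal X)$. Thus

$$
\int p_1e^{-\mathcal L}\ge\tau^de^{-d-1-\mathcal L(x^*)}.
$$

Combine this with (3.3), and use $-\mathcal L(x^*)=\sum_k\gamma_k(Z_k-\beta|Z_k|)$. ∎

## 4. Convergence Analysis of SCVR in an Unknown Geometry

Lemma 3.1 bounds the number of damped steps as well as the error. We use this observable count to tune the stepsize. The resulting acceptance rule, and its potential-function analysis, resemble those for methods with probabilistic models [4]. Below, $C_1$ is a sufficiently large absolute constant.

> **Algorithm 2: SCVR with a self-tuning stepsize**
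>
> **Inputs:** number of epochs $J$ and batch size $b$.
>
> Let $y_0$ be the centroid of $\mathcal X$ and $M_0=\max_{z\in\mathcal X}\langle\nabla f(y_0),y_0-z\rangle$. If $M_0=0$, return $y_0$. Otherwise set $\gamma^{(0)}=1/M_0$ and $m=\lceil C_1dJ\rceil$. For $j=1,\dots,J$:
>
> 1. Run Algorithm 1 with $y=y_{j-1}$, $\gamma=\gamma^{(j-1)}$, $W=0$, $\beta=1/2$ and $\rho=1/499$.
> 2. If $|\mathcal U|\ge m/2$, *accept*: set $y_j=x_N$ with $N$ uniform on $\mathcal U$, and set $\gamma^{(j)}=4\gamma^{(j-1)}$.
> 3. Otherwise *reject*: set $y_j=y_{j-1}$ and $\gamma^{(j)}=\gamma^{(j-1)}/4$.
>
> **Output:** a point $\hat x\in\{y_0,\dots,y_J\}$ with the smallest value of $f$.

The results of this section are proved in Section 4.5.

### 4.1. One-epoch analysis

Let $a=c_0/8$, and define the Lyapunov function

$$
\Phi_j=\sqrt{\gamma^{(j)}}\,\mathcal E(y_j)+\frac{a}{\sqrt{\gamma^{(j)}}}\ \ge\ 2\sqrt{a\,\mathcal E(y_j)}. \tag{4.1}
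$$

**Theorem 4.1.** Condition on the first $j-1$ epochs, and suppose $\Delta(y_{j-1})>\epsilon$. Let $\Lambda$ be given by (3.2) with $\gamma=\gamma^{(j-1)}$. Assume that

$$
m\ge\frac{50\Lambda}{a},\qquad \delta:=\exp\Big(-\frac{\eta^2b}{2\kappa_\epsilon}\Big)\le\eta .
$$

Then there is an event $\Omega_j$ such that, conditionally,

$$
\mathbb P(\Omega_j)\ge1-2m\delta,\qquad \mathbb E\big[\Phi_j\mathbf 1_{\Omega_j}\big]\le\tfrac56\,\Phi_{j-1}.
$$

### 4.2. Multi-epoch analysis

For $0<\epsilon\le M$, write $\ell_\epsilon=1+\log(dM/\epsilon)$.

**Theorem 4.2.** Under A1, if $J\ge C_1\ell_\epsilon$ and $b\ge C_1\kappa_\epsilon J$, the output of Algorithm 2 satisfies

$$
\mathbb P\big(\Delta(\hat x)>\epsilon\big)\le\epsilon/M,\qquad \mathbb E\Delta(\hat x)\le2\epsilon .
$$

With the smallest admissible $J$ and $b$, the cost is $O(n\ell_\epsilon+d\kappa_\epsilon\ell_\epsilon^3)$.

### 4.3. Complexity analysis

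We remove the two remaining inputs by enumeration. For $J,h\in\{1,2,4,\dots\}$, consider Algorithm 2 with $b=\lceil hn/m\rceil$. Its cost is at most

$$
c(J,h)=(J+1)n+2J(hn+m).
$$

*Universal SCVR* executes these runs in increasing order of $c(J,h)$. At any time it reports the best output so far, as measured by $f$. Its only inputs are $n$ and $\mathcal X$.

**Theorem 4.3.** Under A1, for every $0<\epsilon\le M$, universal SCVR has expected error at most $2\epsilon$ after

$$
O\big(nP_\epsilon\log(2P_\epsilon)\big)\ \text{ queries},\qquad P_\epsilon=\ell_\epsilon+\frac{d}{s_\epsilon}\,\ell_\epsilon^3,
$$

and at all later times. In particular, its cost is $\tilde O(n+d\kappa_\epsilon)$.

In the terminology of [10], the method is $\epsilon$-independent and universal.

### 4.4. Discussion

#### 4.4.1. Adaptivity to geometry and growth

The following criterion makes Theorem 4.3 easy to apply.

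**Proposition 4.4.** Suppose $\frac1n\sum_iB_i(x,y)^2\le KV_\epsilon(x,y)^2$ for all $x,y\in\mathcal X$. Then $\kappa_\epsilon\le\max\{1,K/\eta^2\}$. The hypothesis holds whenever $B_i\le KV_\epsilon$ for every $i$.

*Proof.* By the Cauchy–Schwarz inequality, $\frac1n\sum_{i\in S}B_i\le\sqrt{K|S|/n}\,V_\epsilon$. So (2.1) forces $|S|>\eta^2n/K$. For the last claim, use $\frac1n\sum_iB_i^2\le B\max_iB_i$ and $B\le V_\epsilon$. ∎

Universal SCVR therefore has cost $\tilde O(n+d(1+K))$ in each of the following cases, without knowing which one applies.

- **Relative smoothness.** Suppose some convex function $w$, with Bregman divergence $B_w$, satisfies $B_i\le LB_w$ and $B\ge\mu B_w$. Then $K=L/\mu$ is admissible. The function $w$ need not be known and need satisfy no further regularity condition.

- **Smoothness and growth in an arbitrary norm.** Suppose $B_i(x,y)\le L\|x-y\|^\alpha$ and $\Delta(x)\ge\mu\|x-x^*\|^{\alpha'}$, with $1\le\alpha\le\alpha'$. Since $\|x-y\|\le2(V_\epsilon/\mu)^{1/\alpha'}$ and $V_\epsilon\ge\epsilon$, we may take
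$$
K=2^\alpha L\mu^{-\alpha/\alpha'}\epsilon^{\alpha/\alpha'-1}.
$$
The case $\alpha=\alpha'=2$ covers the Euclidean assumptions of [10], now with the best norm in place of the Euclidean one.

- **Regression with a well-spread design.** Let $f_i(x)=\phi_i(\langle a_i,x\rangle)$ with $1\le\phi_i''\le L$. Suppose that $\frac1n\sum_i\langle a_i,v\rangle^4\le K_4\big(\frac1n\sum_i\langle a_i,v\rangle^2\big)^2$ for every $v$. Then $K=L^2K_4$ is admissible, regardless of the condition number of the design matrix.

#### 4.4.2. Adaptivity to statistical accuracy

Assumption A1 alone permits $K=2M/\epsilon$. Every instance therefore has cost

$$
\tilde O\big(n+dM/\epsilon\big).
$$

For $d\le n$, take $\epsilon=Md/n$. It follows that every convex empirical risk with bounded subgradients can be minimized to relative accuracy $O(d/n)$ in polylogarithmically many passes. This is the usual order of the statistical error in a regular $d$-dimensional model.

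#### 4.4.3. Optimality of the complexity bound

When a good Euclidean geometry is known, the cost $\tilde O(n+\kappa)$ of SVRG is smaller than $\tilde O(n+d\kappa)$. The two methods can be interleaved. Section 6 shows that some polynomial dependence on $d$ is necessary when the geometry is unknown. It also shows that $s_\epsilon\approx d$ is the correct threshold for polylogarithmically many passes.

### 4.5. Proofs

We begin with a one-sided concentration bound.

**Lemma 4.5.** Fix $x,y\in\mathcal X$, and let $I$ consist of $b$ independent uniform indices. Then

$$
\mathbb P\big(B_I(x,y)<B(x,y)-2\eta V_\epsilon(x,y)\big)\le\exp\Big(-\frac{\eta^2b}{2\kappa_\epsilon}\Big).
$$

*Proof.* Write $V=V_\epsilon(x,y)$ and $S=\{i:B_i>\kappa_\epsilon V\}$. Since $B<V$, Markov's inequality gives $|S|<n/\kappa_\epsilon=s_\epsilon$. Hence $\frac1n\sum_{i\in S}B_i\le\eta V$.

For a uniform index $i$, the variable $X=B_i\mathbf 1\{i\notin S\}$ is nonnegative, with $\mathbb EX\ge B-\eta V$ and $\mathbb EX^2\le\kappa_\epsilon V^2$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives

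$$
\mathbb Ee^{-\lambda(X-\mathbb EX)}\le e^{\lambda^2\kappa_\epsilon V^2/2}\qquad(\lambda\ge0).
$$

By Chernoff's bound, the average of $b$ copies of $X$ falls below $\mathbb EX-\eta V$ with at most the stated probability. Finally, $B_I$ is at least this average. ∎

**Proof of Theorem 4.1.** Write $y=y_{j-1}$, $\gamma=\gamma^{(j-1)}$ and $E=\mathcal E(y)>\epsilon$. Our choice of $\rho$ satisfies

$$
(1+\rho)(1-2\eta)=1,\qquad 2\eta(1+\rho)=\rho .
$$

Let $\Omega_j$ be the event that, for every $k$, the bound $B_{I_k}\ge B-2\eta V_\epsilon$ holds at both pairs $(x_k,y)$ and $(x^*,x_k)$. The batch $I_k$ is independent of $x_k$, so Lemma 4.5 gives $\mathbb P(\Omega_j)\ge1-2m\delta$.

In the notation of (3.1),

$$
V_\epsilon(x_k,y)+V_\epsilon(x^*,x_k)=A+2\Delta(x_k)+\Delta(y)+2\epsilon\le A+2\mathcal E(x_k)+3E .
$$

On $\Omega_j$ we therefore have $(1+\rho)A_{I_k}-A\ge-2\rho\,\mathcal E(x_k)-3\rho E$. Since $H\le E$, identity (3.1) gives

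$$
Z_k\ge(1-2\rho)\mathcal E(x_k)-Y_k,\qquad Y_k=4\rho E+(1+\rho)(H_{I_k}-H)_+ . \tag{4.2}
$$

The variable $H_{I_k}$ may have a heavy upper tail. However, it has mean $H$, and $V_\epsilon(x^*,y)=E+\epsilon\le2E$. Lemma 4.5 thus yields

$$
\mathbb E(H_{I_k}-H)_+=\mathbb E(H-H_{I_k})_+\le4\eta E+\delta H\le5\eta E .
$$

Hence $\frac32\mathbb EY_k\le\frac32\cdot\frac{13}2\rho E\le E/50$.

Now $Z-|Z|/2=\min\{Z/2,\,3Z/2\}$. So (4.2) implies $Z_k-|Z_k|/2\ge\frac13\mathcal E(x_k)-\frac32Y_k$. Substitute this into Lemma 3.1, and use $\mathcal E\ge0$, $Y_k\ge0$ and $\gamma_k\le\gamma$. On $\Omega_j$ we obtain

$$
\frac\gamma3\sum_{k\in\mathcal U}\mathcal E(x_k)+a\big(m-|\mathcal U|\big)\le\Lambda+\frac{3\gamma}2\sum_{k=1}^mY_k .
$$

The right side is nonnegative. Its expectation is at most $m\theta$, where

$$
\theta=\frac{a+\gamma E}{50}=\frac{\sqrt\gamma\,\Phi_{j-1}}{50}.
$$

Acceptance means $|\mathcal U|\ge m/2$, and rejection means $m-|\mathcal U|>m/2$. Consequently

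$$
\mathbb E\big[\mathcal E(y_j)\mathbf 1_{\Omega_j\cap\,\text{accept}}\big]\le\frac{6\theta}\gamma,\qquad
\mathbb P(\Omega_j\cap\text{reject})\le\frac{2\theta}a .
$$

The stepsize rule gives

$$
\Phi_j\le\frac12\Phi_{j-1}+2\sqrt\gamma\,\mathcal E(y_j)\mathbf 1_{\text{accept}}+\frac{2a}{\sqrt\gamma}\mathbf 1_{\text{reject}} .
$$

Therefore

$$
\mathbb E\big[\Phi_j\mathbf 1_{\Omega_j}\big]\le\frac12\Phi_{j-1}+\frac{16\theta}{\sqrt\gamma}=\frac{41}{50}\Phi_{j-1}\le\frac56\Phi_{j-1}. \qquad∎
$$

**Proof of Theorem 4.2.** We may assume $\Delta(y_0)>\epsilon$. Then $\epsilon<\mathcal E(y_0)\le M_0\le M$. It follows that $\Phi_0\le2\sqrt M$ and that $\gamma^{(j)}\le4^J/\epsilon$ for all $j$.

Since $\ell_\epsilon\le J$ and $m\le2C_1dJ$, every epoch has

$$
\Lambda\le d(6+\log C_1+4J).
$$

Also $\delta\le\exp(-C_1\eta^2J/2)$ and $d\le e^J$. For a sufficiently large absolute constant $C_1$, both numerical hypotheses of Theorem 4.1 therefore hold, and $2Jm\delta\le e^{-J}$.

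Let $\mathcal A_j$ be the event that $\Delta(y_0),\dots,\Delta(y_j)$ all exceed $\epsilon$ and that $\Omega_1,\dots,\Omega_j$ all occur. Theorem 4.1 and induction give

$$
\mathbb E[\Phi_J\mathbf 1_{\mathcal A_J}]\le(5/6)^J\Phi_0 .
$$

On $\mathcal A_J$, inequality (4.1) gives $\Phi_J\ge2\sqrt{a\epsilon}$. Hence

$$
\mathbb P\big(\Delta(\hat x)>\epsilon\big)\le\mathbb P(\mathcal A_J)+2Jm\delta\le(5/6)^J\sqrt{\frac M{a\epsilon}}+e^{-J}\le\frac\epsilon M,
$$

where the last step uses $J\ge C_1\ell_\epsilon$. The bound on the expectation follows from $\Delta\le M$. The cost is at most $(J+1)n+2Jmb$, which gives the final claim. ∎

**Proof of Theorem 4.3.** Let $J$ be the least power of two with $J\ge C_1\ell_\epsilon$. Let $h$ be the least power of two with $h\ge\max\{1,C_1\kappa_\epsilon Jm/n\}$. This run satisfies the hypotheses of Theorem 4.2, and

$$
Q:=c(J,h)=O(nJ+d\kappa_\epsilon J^3)=O(nP_\epsilon).
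$$

Every earlier run $(J',h')$ has $c(J',h')\le Q$, and hence $h'\le Q/n$. This leaves at most $1+\log_2(Q/n)$ values of $h'$. For fixed $h'$, doubling $J'$ multiplies $c(J',h')$ by at least $3/2$, so those runs cost at most $3Q$ in total. The run $(J,h)$ is thus completed within $3Q(1+\log_2(Q/n))$ queries. The reported objective value never increases afterward. ∎

## 5. SCVR for Lipschitz Problems in a Known Geometry

Now suppose that we are given the standard inputs of mirror descent.

**B1.** There are a norm $\|\cdot\|$ and a function $w:\mathcal X\to[0,R^2]$ that is $1$-strongly convex in this norm. Moreover, $\|\nabla f_i(x)\|_*\le G$ for all $i$ and all $x\in\mathcal X$.

Strong convexity at midpoints bounds the diameter of $\mathcal X$ by $\sqrt8\,R$, so $M\le3GR$. We use $w$ to make the initial density narrow enough that damping never occurs. Single samples then suffice. For $\rho\in(0,1]$, run Algorithm 1 with

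$$
W=\frac{d\,w}{R^2},\qquad b=1,\qquad\beta=\frac\rho3,\qquad\gamma=\frac{c_0\rho\sqrt d}{15\,GR}. \tag{5.1}
$$

The next snapshot is $y^+=x_N$, with $N$ uniform on $\{1,\dots,m\}$.

### 5.1. Main results

**Theorem 5.1.** Under A1 and B1, with $C_2=90/c_0$,

$$
\mathbb E\,\mathcal E(y^+)\le3\rho\,\mathcal E(y)+\frac{C_2\,GR\sqrt d\,\log(2dm)}{\rho\,m}.
$$

Balancing the two terms replaces the current error by its geometric mean with a fixed noise level. A similar recursion underlies the $\log\log n$ term of [19] for smooth losses.

**Theorem 5.2.** Assume A1 and B1, and let $0<\epsilon\le GR$. A sequence of epochs of the form (5.1) produces $\hat x$ with $\mathbb E\Delta(\hat x)\le\epsilon$ using

$$
O\Big(n\log\log\frac{48\,GR}\epsilon+\frac{\sqrt d\,GR}\epsilon\log\frac{2d\,GR}\epsilon\Big)
$$

queries. In particular, for $d\le n$, accuracy $O(GR\sqrt d\,\log n/n)$ is reached in $O(\log\log n)$ passes.

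Up to a logarithm, the second term is the geometric mean of $d$ and the cost $(GR/\epsilon)^2$ of stochastic mirror descent. When $d\ll n$, it also improves on the term $\sqrt n\,GR/\epsilon$ obtained with proximal oracles in [23].

### 5.2. Proofs

**Proof of Theorem 5.1.** The function $-\log p_k$ is $(d/R^2)$-strongly convex on $\mathcal X$. If $\nu_k\ne0$, it remains convex after subtracting $d\langle\nu_k,z\rangle^2/(2R^2\|\nu_k\|_*^2)$. By F1 and F3, the variance of $\langle\nu_k,z\rangle$ under $p_k$ is at most $R^2\|\nu_k\|_*^2/d$. Since $\|\nu_k\|_*\le5G$, we get

$$
\sigma_k\le\frac{5GR}{\sqrt d}=\frac{c_0\beta}\gamma .
$$

Thus $\gamma_k=\gamma$ for every $k$.

Let $\mathbb E_k$ denote expectation over $I_k$ given the past. Identity (3.1) and the nonnegativity of $A_i$ and $H_i$ give

$$
\mathbb E_kZ_k=\mathcal E(x_k)+\rho A-\rho H,\qquad \mathbb E_k|Z_k|\le\mathcal E(x_k)+3A+3H .
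$$

With $\beta=\rho/3$, the terms in $A$ cancel:

$$
\mathbb E_k\big[Z_k-\beta|Z_k|\big]\ge\tfrac23\mathcal E(x_k)-2\rho H .
$$

Sum over $k$, apply Lemma 3.1, and use $H\le\mathcal E(y)$. This gives

$$
\mathbb E\,\mathcal E(y^+)\le3\rho\,\mathcal E(y)+\frac{3\Lambda}{2\gamma m}.
$$

Finally, $10\gamma M\le\sqrt d$, so $\Lambda\le4d\log(2dm)$. Substituting the value of $\gamma$ proves the claim. ∎

**Proof of Theorem 5.2.** Put $\zeta=\epsilon/(48GR)$ and $J=\lceil\log_2\log_2(1/\zeta)\rceil$. Let $m$ be the least positive integer with $C_2\sqrt d\log(2dm)/m\le\zeta$. Start from any $y_0\in\mathcal X$, and in epoch $j$ use

$$
m_j=\lceil2^{j-J}m\rceil,\qquad\rho_j=\zeta^{2^{-j}}/12 .
$$

We claim that $\mathbb E\,\mathcal E(y_j)\le GR\,e_j$, where $e_j=24\cdot2^{J-j}\zeta^{1-2^{-j}}$. This holds at $j=0$ because $\mathcal E\le3GR$. The induction step follows from Theorem 5.1 and the identity

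$$
3\rho_je_{j-1}+\frac{2^{J-j}\zeta}{\rho_j}=\frac{e_j}2+\frac{e_j}2 .
$$

Our choice of $J$ gives $e_J\le48\zeta$, so $\hat x=y_J$ has expected error at most $\epsilon$. The cost is

$$
\sum_{j=1}^J(n+2m_j)\le J(n+2)+4m,
$$

and $m=O\big(\sqrt d\,\zeta^{-1}\log(d/\zeta)\big)$. ∎

## 6. Lower Bounds

We consider arbitrary randomized algorithms that know $\mathcal X$, choose their queries adaptively, and output a point of $\mathcal X$. The construction adapts the hidden chains of Woodworth and Srebro [23]. We place each link in a single hidden component and keep track of the dimension.

### 6.1. Main results

**Theorem 6.1.** Let $k,T\ge1$ be integers, let $n\ge2kT$, and set $q=\lceil32T^2\log n\rceil$. Suppose $d\ge kTq$, and let $\mathcal X=[-1,1]^d$. For every algorithm that makes at most $nT/128$ queries, there is an instance of (1.1) with

$$
M\le4,\qquad\|\nabla f_i\|_2\le\sqrt{2/q},\qquad \mathbb E\Delta(\hat x)\ge\frac k{10n}.
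$$

Each component of this instance is either zero or the positive part of an affine function.

**Corollary 6.2.** There are absolute constants $c,C>0$ for which the following worst-case bounds hold. In parts (i)–(iii), assume $2\le d\le n$.

(i) Let $P\ge1$ and $d\ge CP^3\log n$. Under B1 with the Euclidean norm, the expected error after $P$ passes is at least
$$
\frac{c\,GR\sqrt d}{nP^2\sqrt{\log n}} .
$$

(ii) For the same $P$ and $d$, under A1 alone, the expected error is at least $cMd/(nP^3\log n)$.

(iii) Let $s\ge1$ and $d\ge Cs\log n$. There is an $\epsilon\ge1/(30n)$ such that, on instances with $M\le4$ and $s_\epsilon\ge s$, expected error $2\epsilon$ requires $c\,\big(d/(s\log n)\big)^{1/3}$ passes.

(iv) Let the integer $\kappa\ge2$ divide $n$, and let $d\ge C\log\kappa$. On instances with $M\le4$ and $B_i\le\kappa B$ for all $i$, expected error below $1/(10\kappa)$ requires $c\,\kappa\min\{\kappa,(d/\log\kappa)^{1/3}\}$ queries.

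For polylogarithmically many passes, parts (i), (ii) and (iii) match Theorem 5.2, Section 4.4.2 and Theorem 4.3, respectively, up to polylogarithmic factors. The instances in part (iv) have relative condition number at most $\kappa$ with respect to the unknown function $w=f$. Hence a dimension-free cost $\tilde O(n+\kappa)$ is impossible when the geometry is unknown.

### 6.2. Proofs

**Proof of Theorem 6.1.** We construct a random instance. By averaging, it suffices to treat a deterministic algorithm.

*Construction.* Split the first $kTq$ coordinates into blocks $x_{u,t}\in[-1,1]^q$, for $u\le k$ and $t\le T$. Draw independent uniform sign vectors $\xi_{u,t}\in\{\pm1\}^q$. Define

$$
r_{u,0}=1,\qquad r_{u,t}(x)=\frac{\langle\xi_{u,t},x_{u,t}\rangle}q,\qquad
g_{u,t}=\Big(r_{u,t-1}-r_{u,t}-\frac1{2T}\Big)_+ .
$$

We call $g_{u,t}$ the $t$th link of chain $u$. Its subgradient is taken to be zero wherever its value is zero.

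Give each chain its own group of $n'=\lfloor n/k\rfloor\ge2T$ indices. Place its links at distinct, uniformly random positions in that group, independently of everything else. All other components are zero.

The stated bounds on $M$ and $\|\nabla f_i\|_2$ follow directly. The minimum of $f$ is zero, attained when $x_{u,t}=\xi_{u,t}$ for all $u,t$. Summing along each chain gives

$$
f(x)\ge\Psi(x):=\frac1n\sum_{u=1}^k\Big(\frac12-r_{u,T}(x)\Big)_+,\qquad0\le\Psi\le\frac{3k}{2n}. \tag{6.1}
$$

*A censored oracle.* Initially no link is *found*. The first link of a chain that has not been found is called *current*. When the position of a current link is queried, that link becomes found. After this update, the censored oracle answers truthfully if the queried position holds a found link. Otherwise it returns value zero and subgradient zero.

The censored oracle does not use $\xi_{u,t}$ before link $(u,t)$ is found. Given the positions and the censored transcript, the signs of links not yet found are therefore independent and uniform.

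Consider a query in the censored run. Its answer can be wrong only if the position holds a link $(u,t)$ such that $t\ge2$ and neither $(u,t)$ nor $(u,t-1)$ has been found. In that case, Hoeffding's inequality bounds the probability that $r_{u,t-1}-r_{u,t}>1/(2T)$ at the query point by

$$
e^{-q/(16T^2)}\le n^{-2}.
$$

Since $T\le n$, the true and censored runs coincide with probability at least $1-1/128$.

*Few chains are completed.* Work in the censored run. Call a link *fast* if it is found within $n'/8$ queries to its group after it becomes current.

Fix a link $(u,t)$. Condition on all signs, on the positions in the other chains, and on the positions of the first $t-1$ links of chain $u$. Until $(u,t)$ is found, the run follows a sequence of queries determined by these data. The position of $(u,t)$ is uniform among at least $n'/2$ indices. So the link is fast with probability at most $1/4$.

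By Markov's inequality, a given chain has at least $T/2$ fast links with probability at most $1/2$. Any other completed chain uses at least $Tn'/16$ queries. The total budget is $nT/128\le kn'T/64$, so there are at most $k/4$ completed chains of this second kind. The expected number of incomplete chains is therefore at least $k/4$.

*The error.* If chain $u$ is incomplete, then $\xi_{u,T}$ is conditionally uniform. Thus $r_{u,T}$ has conditional mean zero at the output. By Jensen's inequality, the censored output satisfies $\mathbb E\Psi\ge k/(8n)$. For the true output, (6.1) gives

$$
\mathbb E\Delta(\hat x)\ge\frac k{8n}-\frac1{128}\cdot\frac{3k}{2n}\ge\frac k{10n}. \qquad∎
$$

**Proof of Corollary 6.2.** For (i) and (ii), take $T=\lceil128P\rceil$ and $k=\lfloor d/(Tq)\rfloor$. For large $C$ we have $k\ge1$. Also $2kT\le d\le n$, so Theorem 6.1 applies. It gives an error of at least $d/(20Tqn)$. Since $M\le4$ and $q=O(P^2\log n)$, part (ii) follows. With $w=\|x\|_2^2/2$, assumption B1 holds with $R^2=d/2$ and $G=\sqrt{2/q}$. The same error bound then equals $GR\sqrt d/(20T\sqrt q\,n)$, which proves (i).

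For (iii), take $k=\lceil240s/\eta\rceil$ and $\epsilon=k/(30n)$. Let $T$ be the largest integer with $kTq\le d$, so that $T=\Omega\big((d/(s\log n))^{1/3}\big)$. Since $B_i\le8$, every set satisfying (2.1) has more than $\eta\epsilon n/8\ge s$ elements. Thus $s_\epsilon\ge s$. By Theorem 6.1, the error after $T/128$ passes is at least $3\epsilon$.

For (iv), apply Theorem 6.1 to a sum of $\kappa$ components, with $k=1$ and the largest admissible $T$. Then repeat each component $n/\kappa$ times. Repetition changes neither the objective nor the information available from a query. The inequality $B_i\le\kappa B$ holds because the original $\kappa$ divergences are nonnegative. ∎

## 7. Conclusions

Variance reduction is possible for convex finite sums without smoothness and without a prescribed geometry. Universal SCVR needs $\tilde O(1+d/s_\epsilon)$ passes and no tuning. Given a mirror map, SCVR minimizes nonsmooth Lipschitz sums with $\tilde O(n+\sqrt d\,GR/\epsilon)$ subgradients. Both results rest on identity (3.1) and on the soft cuts that exploit it.

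Our upper and lower bounds match, up to polylogarithmic factors, only when the number of passes is polylogarithmic. For a larger number $P$ of passes in the range of Corollary 6.2, the optimal Euclidean error lies between $GR\sqrt d/(nP^2)$ and $GR\sqrt d/(nP)$, up to logarithms, and the correct exponent is open. Unlike SCSG, our method gives no guarantee before its first pass. It also remains to find an inner loop with the same oracle complexity whose steps are as cheap as stochastic gradient steps.
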